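\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Pe}{P_{\mathrm{e}}}

\begin{document}

\title{Top-$K$ Ranking Against an Arbitrary Adversarial Crowd: Minimax Sample and Round Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many pairwise comparisons are needed to identify the top $K$ of $n$ items exactly when a fraction $\eta$ of the annotators follow the Bradley-Terry-Luce model and the rest collude and answer arbitrarily. Each annotator fills in one short questionnaire, and the adversaries may be the majority. With $k=\lfloor 1/\eta\rfloor$, the best possible output is a list of $k$ candidate sets, which a few trusted comparisons reduce to one. For a fixed $\eta$, a fixed score separation and a fixed, sufficient questionnaire length, the minimax sample complexity of non-adaptive schemes is $\Theta(n^{k}\log n)$. For $\eta\le 1/2$ and $R$ adaptive rounds it is $\Theta(n^{a}\log n)$, where $a=1/(1-(1-1/k)^R)$. The bounds also have the optimal dependence on the separation, the questionnaire length and the margin $(k+1)\eta-1$. For a nearly linear sample size, $(1+o(1))\log\log n/\log\frac{k}{k-1}$ rounds are necessary and sufficient. All upper bounds are attained in polynomial time.
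\end{abstract}

\section{Introduction}

Search engines, recommendation systems and peer review all select a few good items from many on the basis of human judgments. These judgments are often pairwise comparisons. When they follow the Bradley-Terry-Luce (BTL) model~\cite{BT,Luce}, the cost of finding the top $K$ of $n$ items is well understood. If the $K$-th and $(K+1)$-th scores differ by $\Delta$, then order $n\log n/\Delta^2$ random comparisons are necessary and sufficient~\cite{CS,CFMW,CGZ}.

Annotators may have a stake in the outcome, however. Suh, Tan and Zhao~\cite{STZ} asked how the sample complexity changes when only a fraction $\eta$ of them are faithful. In their model the other annotators reverse the BTL probabilities. For known $\eta>1/2$, they showed that the cost is multiplied by $(2\eta-1)^{-2}$. At $\eta=1/2$ their data carry no information.

Reversal is only one possible attack. A coalition can instead promote a few chosen items and answer honestly about all the others. It can also outnumber the faithful annotators, for example by creating accounts. The main defense is to ask each annotator several questions and check the answers for consistency, but an annotator can answer only a limited number. This paper answers the question of~\cite{STZ} in that setting, for arbitrary attacks and for every $\eta\in(0,1]$.

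\subsection{Main contributions}

Let $k=\lfloor1/\eta\rfloor$. The adversaries can impersonate $k-1$ other faithful populations, so a scheme must be allowed to return $k$ candidate sets. For $\eta>1/2$ this is ordinary top-$K$ identification.

Our first result is the minimax sample complexity of non-adaptive schemes, up to constant factors. For $\eta>1/2$, the rate of~\cite{STZ} can be attained against every attack at the price of a factor $\log\frac{e}{2\eta-1}$, and this factor is necessary. The singularity at $\eta=1/2$ turns out to be the first of infinitely many. As $\eta$ decreases to $1/(k+1)$, the cost diverges like $((k+1)\eta-1)^{-2}$ up to logarithms, and then \emph{the exponent of $n$ jumps from $k$ to $k+1$}. For $\eta\le1/3$, even $n^2$ comparisons are far too few.

Our second result is the exact tradeoff between samples and adaptivity. With $R$ rounds the exponent of $n$ is
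\begin{equation}\label{eq:a}
a=a(k,R):=\frac{1}{1-(1-1/k)^R}.
\end{equation}
Some values are shown below.
\begin{center}
\begin{tabular}{c|c|ccc}
faithful fraction & list size & $R=1$ & $R=2$ & $R=3$\\ \hline
$1/3<\eta\le1/2$ & $2$ & $2$ & $4/3$ & $8/7$\\
$1/4<\eta\le1/3$ & $3$ & $3$ & $9/5$ & $27/19$\\
$1/5<\eta\le1/4$ & $4$ & $4$ & $16/7$ & $64/37$
\end{tabular}
\end{center}
For any fixed $\eta>0$, the cost returns to $O(n\log n/\Delta^2)$ after $O(\log\log n)$ rounds. We also find the leading constant in the number of rounds needed for nearly linear cost.

\subsection{Related work}

The closest works are those of Suh \emph{et al.}~\cite{STZ}, Datar \emph{et al.}~\cite{DRA}, Steinhardt \emph{et al.}~\cite{SVC}, and Meister and Valiant~\cite{MV}. Datar \emph{et al.} allow colluding voters in the BTL model. They bound the $\ell_2$ error of the scores under a faithful majority, and show that no single estimate is reliable without one. Other adversaries studied in ranking corrupt edges of the comparison graph~\cite{AAKP} or add edges to it~\cite{YCOM}.

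Adversarial majorities are treated in~\cite{SVC,MV}, within what is now called list-decodable or semi-verified learning~\cite{CSV}. Steinhardt \emph{et al.} select a constant fraction of the items with nearly optimal average quality, using $O(n)$ ratings and a constant number per worker. They ask whether adaptivity can reduce the work. Meister and Valiant recover all but a small fraction of $n$ binary labels from very short reports. Both guarantees are approximate and allow any particular item to be misclassified. Our results show that exact recovery has a very different cost, and that adaptivity reduces it by a polynomial factor. The benefit of taking several samples from each untrusted source was studied in~\cite{QV}.

For $k=2$, the exponent \eqref{eq:a} equals $1+1/(2^R-1)$, the classical exponent for finding a maximum deterministically in $R$ rounds of noiseless comparisons~\cite{Val,HH}; see~\cite{BMP} for top-$K$ problems in rounds. From L.~Valiant~\cite{Val} we borrow the use of growing blocks in the algorithm, and of an independent set of surviving candidates in the converse. Here the obstacle comes from the crowd, and our converse also covers randomized schemes.

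We also use Borda scores as in~\cite{SW}, a lemma of Bondy~\cite{Bondy}, and Huber's observation that overlapping contamination neighborhoods cannot be told apart~\cite{Huber}. The factor $\log n$ in the converse comes from a rejection sampler modeled on the greedy construction of independent sets in random graphs~\cite{GM}.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural. The constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $k$ and on the number $w_{\min}$ defined below. In Theorem~\ref{thm:rounds} and its proof they may also depend on $R$. We assume that $n$ exceeds a constant of the same kind.

Total variation distance is denoted by $\TV$ and relative entropy by $D(\cdot\|\cdot)$. We use the standard inequalities~\cite[Ch.~2]{Tsy}
\begin{equation}\label{eq:std}
\TV\le\sqrt{D/2},\qquad 1-\TV\ge\tfrac12e^{-D},\qquad D\le\chi^2 .
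\end{equation}
Inequalities between measures are pointwise.

\section{Problem Setup}

\emph{Preference scores:} Item $i\in[n]$ has an unknown score $w_i\in[w_{\min},1]$, where $w_{\min}\in(0,1)$ is fixed. Let $1\le K<n$. The $K$-th largest score exceeds the $(K+1)$-th by at least $\Delta\in(0,1-w_{\min}]$. The set of the top $K$ items is $T(\bw)$.

\emph{Questionnaires:} A scheme runs for $R$ rounds. In each round it recruits new annotators and gives each of them a list of at most $r$ pairs of items, with repetitions allowed. These choices may be random and may depend on the answers from earlier rounds. The case $R=1$ covers all non-adaptive designs, including random comparison graphs. The scheme has \emph{budget} $S$ if it never requests more than $S$ comparisons in total.

\emph{Pairwise comparisons:} Each annotator is faithful with probability $\eta$, independently of the other annotators and of the questionnaires issued so far. Asked about $(i,j)$, a faithful annotator prefers $i$ with probability $w_i/(w_i+w_j)$, independently across questions. All other answers are chosen by one adversary. It knows $\bw$, the scheme, the questionnaires issued so far, who is faithful, and the faithful answers.

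\emph{Performance metric:} The scheme outputs a list of at most $\ell$ subsets of $[n]$. Its error probability is
\[
\Pe:=\sup_{\bw,\ \text{adversary}}\bbP\big[T(\bw)\text{ is not in the list}\big].
\]
The \emph{sample complexity} $S_R$ is the least budget of an $R$-round scheme with $\ell=\lfloor1/\eta\rfloor$ and $\Pe\le1/n$. The scheme may depend on $n,K,\eta,\Delta,r$ and $w_{\min}$.

\section{Main Results}\label{sec:main}

The results are stated in terms of
\begin{equation}\label{eq:params}
k:=\lfloor1/\eta\rfloor,\qquad \gamma:=(k+1)\eta-1,\qquad \Lambda:=\log\frac e\gamma,\qquad s:=\frac{r\Delta^2}{\Lambda}.
\end{equation}
The margin $\gamma$ lies in $(0,\eta]$ and equals $2\eta-1$ when $\eta>1/2$. Up to a constant, $s$ is the number of items that one annotator can assess to the accuracy required. We first record what no budget can achieve.

\begin{proposition}[Feasibility]\label{prop:feas}
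The following hold for any budget and any number of rounds.
\begin{enumerate}
\item[(a)] If $k\ge2$ and $\ell<k$, then $\Pe\ge1/k$.
\item[(b)] If $\eta\le3/4$, $\ell=k$ and $s\le c$ for a small enough $c>0$, then $\Pe\ge1/(k+1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{sec:feas}.
\end{proof}

We therefore assume $s\ge C_0$ for a large enough constant $C_0\ge1$.

\begin{theorem}[One round]\label{thm:one}
For each $k\ge1$ there is an $\epsilon_0>0$ such that, whenever $s\ge C_0$ and $r/\gamma\le n^{\epsilon_0}$,
\begin{equation}\label{eq:one}
S_1\asymp\frac{r}{\gamma^2s^k}\,n^k\log n .
\end{equation}
\end{theorem}

\begin{theorem}[$R$ rounds]\label{thm:rounds}
For each $k\ge2$ and $R\ge1$ there is an $\epsilon_0>0$ such that, whenever $s\ge C_0$ and $r/\gamma\le n^{\epsilon_0}$,
\begin{equation}\label{eq:rounds}
S_R\asymp\frac{r}{\gamma^2s^k}\,n^{a(k,R)}\log n .
\end{equation}
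\end{theorem}
\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:rounds}]
Achievability is proved in Section~\ref{sec:ach} and the converse in Section~\ref{sec:conv}.
\end{proof}

Both theorems hold uniformly in $K$, and $\eta,\Delta,r$ may vary with $n$. We prove the converses in a stronger form: under the hypotheses of either theorem, for every list size $\ell\le\sqrt n$,
\begin{equation}\label{eq:strong}
S\le c\,\frac{r}{\gamma^2s^k}\,\ell\Big(\frac n\ell\Big)^{a}\log n\quad\Longrightarrow\quad\Pe>\frac12 .
\end{equation}

\emph{Faithful majority:} For $\eta>1/2$, \eqref{eq:one} reads
\[
S_1\asymp\frac{n\log n}{(2\eta-1)^2\Delta^2}\,\log\frac{e}{2\eta-1}.
\]
Apart from the last factor, this is the rate that~\cite{STZ} obtained for reversed answers with one comparison per annotator.

\emph{Origin of the exponent:} Take $\eta=1/2$ and $K=1$. The adversaries deny that the best item is good, and they praise a few decoys. Half of those who see a decoy then praise it, and the same is true of the best item. A contradiction can arise only among annotators who see two of these items. So a constant fraction of all pairs of items must share a questionnaire. For general $\eta$, the same applies to $k$-tuples.

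\emph{Trusted comparisons:} A trusted BTL annotator can pick the true set from the list with error probability $\epsilon\le1/2$, using $O(\Delta^{-2}\log(1/\epsilon))$ comparisons. Conversely, our lower bounds with $\ell=2m_0+1$ apply to any scheme that ends with $m_0$ adaptive trusted comparisons and returns one set. Thus neither $n^{o(1)}$ trusted comparisons nor a list of size $n^{o(1)}$ changes the exponent. See Section~\ref{sec:feas}.

\emph{What the algorithm needs:} It uses only lower bounds on $\eta$ and $\Delta$. It uses the BTL model only through the Borda score gap \eqref{eq:borda}, so it works for any comparison probabilities with such a gap. For fixed $k$, it runs in time polynomial in $n$ and the budget.

The next theorem allows $R$ to grow and the questionnaires to be long.

\begin{theorem}[Many rounds]\label{thm:many}\leavevmode
\begin{enumerate}
\item[(a)] Let $k\ge2$. For all $R$, $r$ and $\ell\le n/8$, a scheme with $\Pe\le1/2$ has budget
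\begin{equation}\label{eq:coarse}
S\ge\frac{\ell}{2^kR\,r^{k-1}}\Big(\frac{n}{8\ell}\Big)^{a}.
\end{equation}
If $C_0\le s\le n$ and $R\le n$, then
\begin{equation}\label{eq:upper}
S_R\lesssim R\,\frac{r\log n}{\gamma^2}\max\Big\{\frac{n^a}{s^k},\frac ns\Big\}.
\end{equation}
\item[(b)] Fix $\eta\le1/2$, $\Delta$ and $r$ with $s\ge C_0$, and fix $\zeta>1$. The least $R$ with $S_R\le n(\log n)^{\zeta}$ is
\[
(1+o(1))\,\frac{\log\log n}{\log\frac{k}{k-1}}.
\]
\item[(c)] Let $k\ge1$ and $s\ge C_0$. For some $R=O(\log\log n)$,
\[
S_R\lesssim\frac{n\log n}{\Delta^2}+\frac{\Lambda\log n}{\gamma^2\Delta^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections~\ref{sec:achproof} and~\ref{sec:coarse}.
\end{proof}

In part (c) the margin $\gamma$ no longer multiplies $n$. So adaptivity helps even when the faithful annotators hold a narrow majority.

\section{Algorithm and Achievability Proofs}\label{sec:ach}

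\subsection{Algorithm Description}

The Borda score of item $i$ is $\tau_i:=\frac1{n-1}\sum_{j\ne i}\frac{w_i}{w_i+w_j}$. If $w_i\ge w_{i'}+\Delta$, then
\[
\frac{w_i}{w_i+w_j}-\frac{w_{i'}}{w_{i'}+w_j}=\frac{w_j(w_i-w_{i'})}{(w_i+w_j)(w_{i'}+w_j)}\ge\frac{w_{\min}\Delta}{4},
\qquad \frac{w_i-w_{i'}}{w_i+w_{i'}}\ge\frac\Delta2 .
\]
Hence
\begin{equation}\label{eq:borda}
\tau_i-\tau_{i'}\ge w_{\min}\Delta/4\qquad\text{for } i\in T(\bw),\ i'\notin T(\bw).
\end{equation}
Set
\[
\delta:=\frac{w_{\min}\Delta}{25k},\quad m:=\Big\lceil\frac{\log(8k/\gamma)}{2\delta^2}\Big\rceil,\quad \sigma:=\Big\lfloor\frac r{km}\Big\rfloor,\quad h:=\Big\lceil\frac{2(k+1)^2(k+3)\log n}{\gamma^2}\Big\rceil .
\]
For $s\ge C_0$ we have $\sigma\ge1$ and $\sigma\asymp s$.

\emph{Panels:} A panel for a set of at most $k\sigma$ items consists of $h$ new annotators. Each of them compares each item $i$ of the set with $m$ opponents. All opponents are drawn independently and uniformly from $[n]\setminus\{i\}$. The fraction of these comparisons won by $i$ is the annotator's \emph{report} on $i$. A questionnaire has at most $k\sigma m\le r$ questions.

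\emph{Cells:} The reports are discretized once, in the first round. Given a panel that covers $i$, call an interval $[x-\delta,x+\delta]$ \emph{popular} if it contains more than $h/(k+1)$ of the panel's reports on $i$. The \emph{cells} of $i$ are the connected components of the union of all popular intervals.

\emph{Labelings:} A labeling of a set $B$ of items assigns to each item one of its cells. It is \emph{popular} in a panel covering $B$ if more than $h/(k+1)$ members have all their reports on $B$ in the assigned cells. Different labelings have disjoint sets of supporters, so at most $k$ labelings of $B$ are popular in a panel.

The following fact turns this local bound into a global one.

\begin{lemma}[Bondy~\cite{Bondy}]\label{lem:bondy}
Any $j\ge1$ distinct vectors have distinct restrictions to some set of at most $j-1$ coordinates.
\end{lemma}
\begin{proof}
Start with the empty set. While two vectors have the same restriction, add a coordinate on which they differ. Each step increases the number of distinct restrictions.
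\end{proof}

The algorithm takes a \emph{schedule} of real numbers $n=b_0\ge b_1\ge\dots\ge b_R=1$. Initially all items are active. Round $\rho=1,\dots,R$ has four steps.
\begin{enumerate}
\item Split the active items into $\lceil b_\rho\rceil$ \emph{blocks} whose sizes differ by at most one. Cut each block into as few \emph{pieces} of size at most $\sigma$ as possible. Recruit a panel for every union of $k$ pieces of a block, or one panel for the whole block if it has fewer than $k$ pieces. Before seeing the answers, designate a covering panel for each nonempty set $B$ of at most $k$ items of a block.
\item If $\rho=1$, form the cells of each item $i$ from the panel designated for $\{i\}$.
\item For each block, compute its \emph{consistent} labelings. These are the labelings whose restriction to every nonempty $B$ with $|B|\le k$ is popular in the panel designated for $B$.
\item For each block, choose at most $k-1$ \emph{anchor} items on which its consistent labelings have distinct restrictions. The anchors are the active items of the next round.
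\end{enumerate}
A block has at most $k$ consistent labelings. Otherwise Lemma~\ref{lem:bondy} would give $k+1$ popular labelings of one set of at most $k$ items. Thus the anchors exist, again by Lemma~\ref{lem:bondy}. The same bound holds for every subset of a block, so Step 3 can be done in polynomial time by adding one item at a time.

The last round has one block, and hence at most $k$ consistent labelings. We extend each of them backwards through the rounds. A labeling of the anchors of round $\rho$ agrees with at most one consistent labeling of each block of that round. We extend it accordingly, and discard it if some block has no match. This gives at most $k$ labelings of $[n]$. For each one, output the $K$ items whose cells have the largest left endpoints.

\subsection{Achievability Proofs of Theorems~\ref{thm:one}--\ref{thm:many}}\label{sec:achproof}

\begin{lemma}\label{lem:alg}
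Let $\sigma\ge1$ and $R\le n$. If each annotator is faithful with probability at least $\eta$, the algorithm has $\Pe\le n^{-2}$. Its budget satisfies
\begin{equation}\label{eq:cost}
S\lesssim\frac{r\log n}{\gamma^2}\sum_{\rho=1}^R\Big(b_\rho+\frac{b_{\rho-1}^k}{s^k\,b_\rho^{k-1}}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Condition on the earlier rounds, and consider a set $B$ and its designated panel. By Hoeffding's inequality, a faithful report on $i$ is more than $\delta$ from $\tau_i$ with probability at most $2e^{-2m\delta^2}\le\gamma/(4k)$. Call a member \emph{good} if it is faithful and its report is within $\delta$ of $\tau_i$ for every $i\in B$. The members are good independently, each with probability at least
\[
\eta\Big(1-\frac\gamma4\Big)=\frac{(1+\gamma)(1-\gamma/4)}{k+1}\ge\frac{1+\gamma/2}{k+1}.
\]
The adversary has no influence on these events. The probability that at most $h/(k+1)$ members are good is at most $\exp(-h\gamma^2/(2(k+1)^2))\le n^{-k-3}$. There are at most $n^k$ sets $B$ in each round. So with probability at least $1-n^{-2}$, every $B$ in every round has more than $h/(k+1)$ good members. Assume that this event occurs.

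Then $[\tau_i-\delta,\tau_i+\delta]$ is popular and lies in one cell, which we call the true cell of $i$. The reports of good members fall in true cells. Hence the true labeling of every block is consistent, and the true labeling of $[n]$ survives the backward pass.

At most $k$ popular intervals of an item can be pairwise disjoint. Every popular interval meets a member of a maximal disjoint family, so their union has length at most $6k\delta$. The left endpoint of the true cell therefore lies in $[\tau_i-6k\delta,\tau_i]$. Since $6k\delta<w_{\min}\Delta/4$, the true labeling yields $T(\bw)$ by \eqref{eq:borda}.

Finally, round $\rho$ has at most $2kb_{\rho-1}$ active items and at most $2b_\rho$ blocks. Each block has $O(1+b_{\rho-1}/(\sigma b_\rho))$ pieces, and its number of panels is at most the $k$-th power of its number of pieces. Each panel costs at most $hr$ comparisons. This gives \eqref{eq:cost}.
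\end{proof}

For $k=1$, the schedule $(n,1)$ gives the upper bound in Theorem~\ref{thm:one}. For $k\ge2$, both the algorithm and the converse use the recursion
\begin{equation}\label{eq:rec}
z_\rho^{k-1}=\frac{z_{\rho-1}^k}{N},\qquad\text{that is,}\qquad z_\rho=N\Big(\frac{z_0}N\Big)^{(k/(k-1))^\rho}.
\end{equation}
For $N\ge z_0$ the sequence is non-increasing, and $z_R$ decreases with $N$. By \eqref{eq:a},
\begin{equation}\label{eq:end}
z_R=y\quad\Longleftrightarrow\quad N=y\,(z_0/y)^a .
\end{equation}

\emph{Proof of \eqref{eq:upper}:} Take $z_0=n$, $N=\max\{n^a,ns^{k-1}\}$ and $b_\rho=\max\{1,z_\rho\}$. Then $b_R=1$ by \eqref{eq:end}. For $\rho\ge1$ we have $b_{\rho-1}^k/b_\rho^{k-1}\le N$ and $b_\rho\le\max\{1,z_1\}\le n/s$. Substituting in \eqref{eq:cost} gives \eqref{eq:upper}. Since $s\le r$, the upper bounds in Theorems~\ref{thm:one} and~\ref{thm:rounds} follow for any $\epsilon_0\le(a-1)/(k-1)$.

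\emph{Upper bound in Theorem~\ref{thm:many}(b):} Let $R_0=\lceil\log\log n/\log\frac k{k-1}\rceil$. Then $(1-1/k)^{R_0}\le1/\log n$, so $n^{a(k,R_0)}=O(n)$. By \eqref{eq:upper}, $S_{R_0}$ is at most a fixed multiple of $n\log n\log\log n$.

\emph{Proof of Theorem~\ref{thm:many}(c):} First run the algorithm for the smaller fraction $\eta'=1/(k+1)$. Its list size is $k'=k+1$ and its margin is $1/k'$. Use the shortest questionnaires that give $\sigma=1$; their length is $O(\Delta^{-2})$. Take
\[
b_\rho=\max\big\{1,\ n\,2^{\,1-(1+1/k')^\rho}\big\},
\]
and stop when this reaches $1$, after $O(\log\log n)$ rounds. We have
\[
b_\rho\le b_{\rho-1}^{k'}/b_\rho^{k'-1}\le n\,2^{\,1-(1+1/k')^{\rho-1}/k'},
\]
and the right side sums to $O(n)$. So this stage costs $O(n\log n/\Delta^2)$ and leaves at most $k+1$ labelings of $[n]$.

Choose at most $k$ items that distinguish these labelings. Recruit one more panel for those items, keeping $\delta$ and the cells but computing $m$ and $h$ from the actual $k$ and $\gamma$. Keep the labelings whose restrictions are popular in this panel, with threshold $h/(k+1)$. At most $k$ remain. By the first paragraph of the proof of Lemma~\ref{lem:alg}, this step loses the true labeling with probability at most $n^{-k-3}$. The panel costs at most $kmh\lesssim\Lambda\log n/(\gamma^2\Delta^2)$ comparisons.

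\section{Converse Proofs}\label{sec:conv}

The adversary maintains a set of candidates that all look equally likely to be the decisive item. We bound how fast a scheme can shrink this set.

\subsection{Hard Instances}

If $K\le n/2$, let $V=\{K,\dots,n\}$. The vector $\bw^0$ has scores $1-\Delta$ on $V$ and $1$ elsewhere, and $\bw^i$ raises the score of $i\in V$ to $1$. If $K>n/2$, let $V=[K+1]$. Now $\bw^0$ has scores $1$ on $V$ and $1-\Delta$ elsewhere, and $\bw^i$ lowers the score of $i\in V$ to $1-\Delta$. In both cases $|V|\ge n/2$, and the vectors $\bw^i$, $i\in V$, are admissible and have distinct top-$K$ sets. The vector $\bw^0$ serves only as a reference.

Suppose annotator $t$ receives $r_t$ questions, of which $d_{t,i}$ involve item $i$. We say that $t$ \emph{touches} $i$ if $d_{t,i}>0$. Let $P_{t,i}$ be the law of a faithful answer vector under $\bw^i$. A change of $\Delta$ in the scores changes each comparison probability by $O(\Delta)$, and these probabilities are bounded away from $0$ and $1$. By \eqref{eq:std},
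\begin{equation}\label{eq:kl}
D(P_{t,i}\|P_{t,0})\le C\Delta^2d_{t,i},\qquad D(P_{t,i}\|P_{t,j})\le C\Delta^2r .
\end{equation}
In particular, $P_{t,i}=P_{t,0}$ unless $t$ touches $i$.

Suppose the faithful law of annotator $t$ is $P$, and $M\ge\theta P$ is a distribution, where $\theta<1$. The adversary \emph{plays $(M,\theta)$ on $t$} if, whenever $t$ is not faithful, it draws the answer from $(M-\theta P)/(1-\theta)$ with fresh randomness. If $t$ is faithful with probability $\theta$, the answer then has law $M$.

For $B\subseteq V$, let $\bar P_{t,B}$ be the average of $P_{t,j}$ over $j\in B\cup\{0\}$. Since $\eta\le1/k$,
\begin{equation}\label{eq:mix}
\bar P_{t,B}\ge\eta P_{t,j}\qquad\text{if }|B|\le k-1\text{ and }j\in B\cup\{0\}.
\end{equation}

\subsection{From One Round to Many}

Fix the questionnaires of one round, a set $U\subseteq V$ and $q\in(0,1]$. A \emph{$q$-attack on $U$} specifies, for each $i\in U\cup\{0\}$, a strategy of the adversary under $\bw^i$. Along with the answers $Y$ of the round, the strategy produces a set $J\subseteq U$ of survivors. Let $Q_i$ be the law of $(J,Y)$. We require $Q_0(i\in J)\le q$ for every $i\in U$. The \emph{defect} of the attack is
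\[
\sum_{i\in U}\sum_{J,Y}\Big(Q_i(J,Y)-\frac{\one\{i\in J\}}{q}\,Q_0(J,Y)\Big)_+ .
\]
A small defect means that the round reveals little about $i$ beyond the fact that $i\in J$.

Let $\ell\le n/8$, $u_0=|V|$ and
\begin{equation}\label{eq:N}
N:=4\ell\Big(\frac{u_0}{4\ell}\Big)^a\ge4\ell\Big(\frac n{8\ell}\Big)^a .
\end{equation}
For $k\ge2$, define $u_1,\dots,u_R$ by the recursion \eqref{eq:rec}, and put $c_*=(a-1)/(k-1)$. For $k=R=1$, put $u_1=4\ell$ and $c_*=1$. With $q_\rho:=u_\rho/u_{\rho-1}$, both cases give
\begin{equation}\label{eq:q}
u_R=4\ell,\qquad q_\rho^{k-1}=u_{\rho-1}/N,\qquad q_\rho\le(8\ell/n)^{c_*}.
\end{equation}

\begin{lemma}\label{lem:compose}
Let $G,\alpha\ge0$. Suppose that for every $\rho$, every $U\subseteq V$ and all questionnaires within the budget, there is a $q_\rho$-attack on $U$ with defect at most $Gq_\rho^{k-1}+\alpha|U|$. Then every $R$-round scheme with this budget and list size $\ell$ satisfies
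\[
1-\Pe\le\tfrac14+R\,(G/N+\alpha).
\]
\end{lemma}
\begin{proof}
Start with $U_0=V$. In round $\rho$, the adversary uses the attack on $U_{\rho-1}$ and sets $U_\rho=J$. If the scores are $\bw^i$ with $i\in V\setminus U_{\rho-1}$, it instead answers faithfully and sets $U_\rho=\emptyset$. We bound the success probability averaged over $i\in V$, so we may fix the random choices of the scheme.

Let $H$ record the sets and answers up to round $\rho$, and let $\bbP_i$ be its law under $\bw^i$. Define
\[
e_\rho:=\sum_{i\in V}\sum_H\Big(\frac{\bbP_i(H)}{u_0}-\frac{\bbP_0(H)\one\{i\in U_\rho\}}{u_\rho}\Big)_+ .
\]
Then $e_0=0$. For a history $H$ up to round $\rho-1$, put $x=\bbP_i(H)/u_0$ and $y=\bbP_0(H)\one\{i\in U_{\rho-1}\}/u_{\rho-1}$. The term of $e_\rho$ that corresponds to $i$ and $(H,J,Y)$ is
\[
\Big(xQ_i-y\,\frac{\one\{i\in J\}}{q_\rho}Q_0\Big)_+\le(x-y)_+Q_i+y\Big(Q_i-\frac{\one\{i\in J\}}{q_\rho}Q_0\Big)_+ ,
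\]
where $Q_i$ and $Q_0$ are the conditional probabilities of $(J,Y)$ given $H$. The requirement $Q_0(i\in J)\le q_\rho$ gives $\bbE_0|U_\rho|\le u_\rho$ by induction. Summing and using \eqref{eq:q},
\[
e_\rho\le e_{\rho-1}+\frac{Gq_\rho^{k-1}+\alpha\,\bbE_0|U_{\rho-1}|}{u_{\rho-1}}\le e_{\rho-1}+\frac GN+\alpha .
\]
For each final history, the list contains $T(\bw^i)$ for at most $\ell$ values of $i$. So the average success probability is at most $e_R+\ell/u_R=e_R+1/4$.
\end{proof}

\subsection{Converse Proof of Theorem~\ref{thm:many}}\label{sec:coarse}

For $i\in U$, let $W_i$ count the pairs $(t,B)$ such that $B\subseteq U$, $|B|=k$, $i\in B$, and $t$ touches every item of $B$. Annotator $t$ touches at most $2r_t$ items, so
\begin{equation}\label{eq:W}
\sum_{i\in U}W_i\le\sum_t(2r_t)^k\le2^kr^{k-1}S .
\end{equation}

Let $k\ge2$, and consider the following attack. Form $A\subseteq U$ by including each item independently with probability $q$. Under $\bw^i$ with $i\in U$, always include $i$. Let $A_t$ be the set of items of $A$ touched by $t$. If $|A_t|\le k-1$, play $(\bar P_{t,A_t},\eta)$ on $t$, which \eqref{eq:mix} allows. Otherwise answer faithfully. Let $J$ be the set of items of $A$ that lie in no $A_t$ with $|A_t|\ge k$.

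The law of $A$ under $\bw^i$ is its law under $\bw^0$ conditioned on $i\in A$, an event of probability $q$. Fix an $A$ for which $i\in J$. The answers are then independent, with the same laws under $\bw^i$ and $\bw^0$: the law is $\bar P_{t,A_t}$ if $|A_t|\le k-1$, and $P_{t,0}$ otherwise. Hence the defect is at most
\[
\sum_{i\in U}Q_i(i\notin J)\le\sum_{i\in U}W_i\,q^{k-1}\le2^kr^{k-1}S\,q^{k-1}.
\]
Lemma~\ref{lem:compose} with $G=2^kr^{k-1}S$ and $\alpha=0$ shows that $\Pe\le1/2$ forces $RG\ge N/4$. With \eqref{eq:N}, this is \eqref{eq:coarse}.

For part (b), suppose that $R\le R_0$ and $S_R\le n(\log n)^\zeta$. By \eqref{eq:coarse} with $\ell=k$, the quantity $(n/8k)^{a-1}$ is at most a fixed power of $\log n$. Hence $(1-1/k)^R\le a-1\le(\log n)^{-1+o(1)}$, which gives $R\ge(1-o(1))R_0$.

\subsection{Converse Proof of Theorems~\ref{thm:one} and~\ref{thm:rounds}}

The attack above abandons any $k$ candidates that share a questionnaire. To gain the factor $\gamma^{-2}\log n$ and the correct dependence on $\Delta$, the adversary must keep them. It can do so if the annotators who see $k$ candidates happen to be faithful slightly less often than usual. The next lemma bounds the shortfall $\varepsilon$ that it needs.

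\begin{lemma}\label{lem:local}
Let $\eta\le3/4$, and let $P_0,\dots,P_k$ be distributions on a finite set with $D(P_j\|P_0)\le\lambda_j$. There is an $\varepsilon\in[0,\eta)$ with
\[
\varepsilon^2\le C\gamma^2\prod_{j=1}^k\frac{\lambda_j}{\Lambda}
\]
such that, for each $v\in[k]$, some distribution $M$ satisfies $M\ge\eta P_v$ and $M\ge(\eta-\varepsilon)P_j$ for all $0\le j\le k$. Moreover, $\varepsilon=0$ if $\max_j\lambda_j\le c\Lambda$ for a small enough $c>0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

The adversary knows who is faithful, so it can search among polynomially many items for decoys that have this shortfall. The difficulty is to search without revealing which candidate is genuine. We do this by rejection sampling, one candidate at a time.

\begin{lemma}\label{lem:attack}
Let $\eta\le3/4$, $0<\beta\le1/2$ and $0<q\le\beta^{6k+1}$. For every $U\subseteq V$ and all questionnaires of total length at most $S$, there is a $q$-attack on $U$ with defect at most
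\[
CS\Big(\frac{\gamma^2s^k}{r\log(1/\beta)}+r^k\beta\Big)q^{k-1}+3\beta|U| .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:attack}.
\end{proof}

We now prove \eqref{eq:strong}. Suppose first that $\eta\le3/4$. For $\ell\le\sqrt n$ and large $n$, \eqref{eq:q} gives $q_\rho\le n^{-c_*/3}$. Put
\[
b=\frac{c_*}{3(6k+1)},\qquad\beta=n^{-b},\qquad\epsilon_0=\frac b{2(k+1)}.
\]
Then $q_\rho\le\beta^{6k+1}$. Also $r^{k+1}/\gamma^2\le(r/\gamma)^{k+1}\le n^{b/2}$ and $s\ge1$, so $r^k\beta\lesssim\gamma^2s^k/(r\log n)$. Lemmas~\ref{lem:compose} and~\ref{lem:attack} yield
\[
1-\Pe\le\frac14+\frac{CRS\gamma^2s^k}{Nr\log n}+3Rn^{-b}.
\]
By \eqref{eq:N}, the right side is less than $1/2$ under the condition in \eqref{eq:strong}.

If $\eta>3/4$, then $k=R=1$ and $\gamma\asymp\Lambda\asymp1$. The condition in \eqref{eq:strong} becomes $S\le c\,n\log n/\Delta^2$. Let the adversary answer faithfully, let $i$ be uniform on $V$, and condition on the questionnaires. By \eqref{eq:kl},
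\[
I(i;Y)\le\frac1{|V|}\sum_{i\in V}\sum_tD(P_{t,i}\|P_{t,0})\lesssim\frac{S\Delta^2}{n}.
\]
Fano's inequality for lists bounds the success probability by $(I(i;Y)+\log2)/\log(|V|/\ell)$. This is less than $1/2$ for small $c$ and large $n$. Thus \eqref{eq:strong} holds in both cases, and taking $\ell=k$ completes both theorems.

\subsection{Feasibility and Trusted Comparisons}\label{sec:feas}

\emph{Proof of Proposition~\ref{prop:feas}:} For (a), choose $k$ items of $V$, and let $M_t$ be the average of their laws $P_{t,i}$. Under each of the $k$ corresponding score vectors, play $(M_t,\eta)$ on every $t$. The transcript has the same law in all $k$ cases. A list of fewer than $k$ sets must therefore fail with probability at least $1/k$ in one of them.

For (b), choose distinct $i_0,\dots,i_k\in V$, and apply Lemma~\ref{lem:local} to $P_{t,i_0},\dots,P_{t,i_k}$. By \eqref{eq:kl} we may take $\lambda_j=Cs\Lambda$, so $\varepsilon=0$ when $s$ is small. Thus one distribution $M_t$ dominates all $k+1$ measures $\eta P_{t,i_j}$, and the argument for (a) applies.

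\emph{Trusted comparisons:} Given two distinct $K$-sets $T,T'$ in the list, choose $i\in T\setminus T'$ and $j\in T'\setminus T$. If $T$ is the true set, then $i$ beats $j$ with probability at least $1/2+\Delta/4$, and symmetrically for $T'$. A majority vote over $O(\Delta^{-2}\log(k/\epsilon))$ trusted comparisons keeps the true set with probability at least $1-\epsilon/k$. At most $k-1$ such votes leave one set.

Conversely, take a scheme that ends with $m_0$ trusted comparisons and returns one set. Simulate the trusted annotator using $\bw^0$. List the resulting output, together with $T(\bw^i)$ for every $i\in V$ that appears in a simulated comparison. Under $\bw^i$, the real and simulated runs can be coupled to agree until the first trusted comparison involving $i$. So this list of at most $2m_0+1$ sets succeeds whenever the original scheme does. Our converses use only the instances $\bw^i$, and hence apply with $\ell=2m_0+1$.

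\section{Conclusion and Further Work}

We have characterized the sample complexity of exact top-$K$ ranking with short questionnaires against an arbitrary adversarial crowd. The integer $\lfloor1/\eta\rfloor$ is both the least possible list size and the exponent of the non-adaptive sample complexity. It also determines how quickly adaptivity lowers that exponent. Several questions remain.
\begin{enumerate}
\item Our constants depend on $k$ and were not optimized. What are the limits when $\eta\to0$ as $n$ grows?
\item The bounds match up to constants when $r/\gamma\le n^{\epsilon_0}$. For one round and fixed $\eta\le1/2$ and $\Delta$, Theorem~\ref{thm:many}(a) covers all $s\le n$ but leaves a factor $\log n$.
\item Each annotator is used in one round only. Recalling an annotator later, within the same total workload, may change the exponent for $R\ge2$.
\end{enumerate}

\appendices

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

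Put $x_j=\TV(P_j,P_0)$ and $X=\sum_{j=1}^kx_j$. The measure $P^{\max}:=\max_{0\le j\le k}P_j$ is at most $P_0+\sum_j(P_j-P_0)_+$, so its mass is at most $1+X$. Define
\[
g:=\eta(1+X)-1=\gamma-\eta\sum_{j=1}^k(1-x_j).
\]
Let $\varepsilon=0$ if $g\le0$, and $\varepsilon=g/X=\eta-(1-\eta)/X$ otherwise. The measure $\varepsilon P_v+(\eta-\varepsilon)P^{\max}$ dominates $\eta P_v$ and every $(\eta-\varepsilon)P_j$. Its mass is at most $\eta(1+X)-\varepsilon X\le1$. Adding mass anywhere gives $M$.

It remains to bound $\varepsilon$ when $g>0$. In that case $X>1/\eta-1\ge1/3$, so $\varepsilon\le3g$.

\emph{Case $\gamma\le\eta^2/(4e)$:} From $g>0$ and \eqref{eq:std}, we get $\gamma>\eta(1-x_j)\ge\eta e^{-\lambda_j}/2$ for every $j$. Thus $\lambda_j>\log(\eta/(2\gamma))\ge\Lambda/2$. This cannot happen if $\lambda_j\le c\Lambda$ with $c\le1/2$. It also gives $\varepsilon^2\le9\gamma^2\le9\gamma^2\prod_j(2\lambda_j/\Lambda)$.

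\emph{Case $\gamma>\eta^2/(4e)$:} Now $\gamma\asymp\Lambda\asymp1$. Since $\gamma\le\eta$,
\[
g\le\eta\Big(1-\sum_j(1-x_j)\Big)\le\prod_jx_j\le\prod_j\sqrt{\lambda_j},
\]
which gives the stated bound. If $\max_j\lambda_j\le c\Lambda$ with $c$ small, then $X\le k\sqrt{c\Lambda}\le1/3$, which contradicts $g>0$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:attack}}\label{app:attack}

For an annotator $t$ and a $k$-set $B\subseteq U$, apply Lemma~\ref{lem:local} to $P_{t,0}$ and $(P_{t,j})_{j\in B}$, with the largest item of $B$ in the role of $v$. Call the results $\varepsilon_{t,B}$ and $M_{t,B}$. By \eqref{eq:kl}, $\varepsilon_{t,B}^2\lesssim\gamma^2\prod_{j\in B}(\Delta^2d_{t,j}/\Lambda)$. Since $\sum_jd_{t,j}=2r_t$,
\begin{equation}\label{eq:energy}
\sum_t\sum_B\varepsilon_{t,B}^2\lesssim\gamma^2\Big(\frac{\Delta^2}\Lambda\Big)^k\sum_tr_t^k\le\frac{\gamma^2s^kS}{r}.
\end{equation}
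Let $F_t$ be the indicator that $t$ is faithful. Set
\[
\pi:=\beta^6,\qquad p:=q/\pi\le1,\qquad E:=\eta(1-\eta)\log(1/\beta)\asymp\log(1/\beta).
\]

\subsection{The Attack}

Let the scores be $\bw^i$, where $i\in U\cup\{0\}$.

\emph{Step 1 (a pool of candidates):} Form $A\subseteq U$ by including each item independently with probability $p$. If $i\ne0$, always include $i$. An annotator is \emph{crowded} if it touches more than $k$ items of $A$. Let $A'$ consist of the items of $A$ touched by no crowded annotator. Let $B_t$ be the set of items of $A'$ touched by $t$. Then $|B_t|\le k$ for all $t$.

\emph{Step 2 (rejection sampling):} Visit the items $v\in A$ in increasing order, and give each a mark $\xi_v\in\{0,1\}$ as follows. The \emph{group} of $v$ is
\[
\calC_v:=\big\{t:\ |B_t|=k,\ \max B_t=v,\ \xi_j=1\text{ for all }j\in B_t\setminus\{v\}\big\}.
\]
It is determined by $A$ and the earlier marks, and different groups are disjoint. Call $v$ \emph{light} if $\sum_{t\in\calC_v}\varepsilon_{t,B_t}^2\le E$.

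Let $\mu_v$ be the product of $\mathsf{Bern}(\eta)$ laws over $t\in\calC_v$. If $v$ is light, let $\nu_v$ be the product of the laws $\mathsf{Bern}(\eta-\varepsilon_{t,B_t})$. Otherwise let $\nu_v=\mu_v$. For light $v$,
\[
\bbE_{\nu_v}\Big[\frac{d\nu_v}{d\mu_v}\Big]=\prod_{t\in\calC_v}\Big(1+\frac{\varepsilon_{t,B_t}^2}{\eta(1-\eta)}\Big)\le\frac1\beta .
\]
So in either case the event $\{d\nu_v/d\mu_v\le\beta^{-2}\}$ has $\nu_v$-probability at least $1-\beta$, by Markov's inequality. Let $\tilde\nu_v$ be $\nu_v$ conditioned on this event, and put $f_v=d\tilde\nu_v/d\mu_v$. Then
\begin{equation}\label{eq:trunc}
\TV(\tilde\nu_v,\nu_v)\le\beta,\qquad0\le f_v\le2\beta^{-2}.
\end{equation}
Note that $f_v=1$ if $v$ is not light or its group is empty. For $v\ne i$, set $\xi_v=1$ with probability $\pi f_v(F_{\calC_v})\le1$, using fresh randomness. For $v=i$, set $\xi_v=1$. The survivors are
\[
J:=\{v\in A':\ \xi_v=1\text{ and }v\text{ is light}\}.
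\]
This set is a function of $(A,\xi)$.

\emph{Step 3 (answers):} If $i\ne0$ and $i\notin J$, answer faithfully. Otherwise, either $i\in B_t$ or $P_{t,i}=P_{t,0}$ for each $t$, and we use the following rules.
\begin{itemize}
\item If $t\in\calC_v$ for some $v\in J$, play $(M_{t,B_t},\theta)$. Here $\theta=\eta$ if $v=i$, and $\theta=\eta-\varepsilon_{t,B_t}$ otherwise. Lemma~\ref{lem:local} allows this.
\item For every other $t$, play $(\bar P_{t,B_t\cap J},\eta)$. If $|B_t\cap J|$ were $k$, then $t$ would fall under the first rule. So $|B_t\cap J|\le k-1$, and \eqref{eq:mix} allows this.
\end{itemize}

\subsection{The Joint Law of the Marks and the Faithful Set}

Given $A$, the probability of $(F,\xi)$ is the prior probability of $F$ times
\[
\prod_{v\in A\setminus\{i\}}\big(\pi f_v(F_{\calC_v})\big)^{\xi_v}\big(1-\pi f_v(F_{\calC_v})\big)^{1-\xi_v},
\]
with $\xi_i=1$ if $i\ne0$. For fixed $\xi$, the groups are fixed and disjoint, and each $f_v$ has mean one under $\mu_v$. Summing over $F$ shows that the marks $\xi_v$, $v\ne i$, are independent $\mathsf{Bern}(\pi)$ variables.

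The same formula describes $F$ given $(A,\xi)$. The vectors $F_{\calC_v}$ and the indicators outside all groups are independent. The latter are $\mathsf{Bern}(\eta)$, and $F_{\calC_v}$ has law
\begin{equation}\label{eq:cond}
\mu_v\ \text{ if }v=i,\qquad\tilde\nu_v\ \text{ if }v\ne i,\ \xi_v=1,\qquad\bar\mu_v:=\frac{1-\pi f_v}{1-\pi}\,\mu_v\ \text{ if }\xi_v=0 .
\end{equation}

Under $\bw^0$, the event $\{i\in A,\ \xi_i=1\}$ has probability $p\pi=q$ and contains $\{i\in J\}$. So we have defined a $q$-attack. Conditioning on this event turns the law of $(A,\xi)$ under $\bw^0$ into its law under $\bw^i$. Therefore the contribution of $i\in U$ to the defect is at most
\begin{equation}\label{eq:split}
\bbP_i(i\notin J)+\bbE_i\big[\one\{i\in J\}\,\Gamma_i(A,\xi)\big].
\end{equation}
Here $\Gamma_i(A,\xi)$ is the total variation distance between the conditional laws of $Y$ given $(A,\xi)$ under $\bw^i$ and under $\bw^0$.

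\subsection{The True Item Usually Survives}

We have $i\notin J$ only if $i\notin A'$ or $i$ is not light. The first event requires an annotator who touches $i$ and $k$ other items of $A$. Since $p^k=q^{k-1}\cdot q\beta^{-6k}\le\beta q^{k-1}$,
\begin{equation}\label{eq:t1}
\sum_{i\in U}\bbP_i(i\notin A')\le\sum_t(2r_t)^{k+1}p^k\le2^{k+1}r^kS\beta q^{k-1}.
\end{equation}
For the second event, a term $\varepsilon_{t,B}^2$ enters the sum over $\calC_i$ only if $i\in B$ and the other $k-1$ items of $B$ lie in $A$ and have mark $1$. For $B\ni i$ this has probability $q^{k-1}$. By Markov's inequality and \eqref{eq:energy},
\begin{equation}\label{eq:t2}
\sum_{i\in U}\bbP_i(i\text{ is not light})\le\frac{kq^{k-1}}E\sum_t\sum_B\varepsilon_{t,B}^2\lesssim\frac{\gamma^2s^kS}{r\log(1/\beta)}\,q^{k-1}.
\end{equation}

\subsection{The Answers Hide the True Item}

Fix $(A,\xi)$ with $i\in J$. Under both $\bw^i$ and $\bw^0$, the answers of different groups and of the annotators outside all groups are independent. An annotator outside all groups has law $\bar P_{t,B_t\cap J}$ in both cases. A group in which nobody touches $i$ also has the same law in both cases, because its indicators, faithful laws and rules of play are the same.

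The groups $\calC_v$ in which someone touches $i$ are of three kinds.
\begin{enumerate}
\item \emph{$v\in J$.} By \eqref{eq:trunc} and \eqref{eq:cond}, in both cases the law of the group's answers is within $\beta$ of $\prod_{t\in\calC_v}M_{t,B_t}$ in total variation. When $v=i$ and the scores are $\bw^i$, it equals this product.
\item \emph{$\xi_v=1$ and $v$ is not light.} The indicators have law $\mu_v$, so the answers have law $\prod_{t\in\calC_v}\bar P_{t,B_t\cap J}$ in both cases.
\item \emph{$\xi_v=0$.} By \eqref{eq:trunc}, $|d\bar\mu_v/d\mu_v-1|=\pi|1-f_v|/(1-\pi)\le4\beta^4$. Hence $D(\bar\mu_v\|\mu_v)\le16\beta^8$. By data processing, in both cases the law of the answers has relative entropy at most $16\beta^8$ with respect to $\prod_{t\in\calC_v}\bar P_{t,B_t\cap J}$.
\end{enumerate}
Let $n_1$ and $n_0$ count the groups of the first and third kinds. We add total variation distances over the first kind. Over the third kind we add relative entropies and then apply Pinsker's inequality. This gives
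\[
\Gamma_i\le2\beta n_1+2\sqrt{8\beta^8n_0}\le2\beta n_1+3\beta+3\beta^7n_0 .
\]

Each of these groups contains an annotator $t$ for which $(t,B_t)$ is one of the pairs counted by $W_i$ in \eqref{eq:W}. For the first kind, the $k-1$ items of $B_t\setminus\{i\}$ lie in $A$ and have mark $1$. For the third kind, they lie in $A$ and all but the largest have mark $1$. Taking $n_1=n_0=0$ when $i\notin J$, we obtain
\[
\bbE_in_1\le W_iq^{k-1},\qquad\bbE_in_0\le W_iq^{k-1}/\pi=\beta^{-6}W_iq^{k-1}.
\]
By \eqref{eq:W},
\begin{equation}\label{eq:t3}
\sum_{i\in U}\bbE_i\big[\one\{i\in J\}\Gamma_i\big]\le3\beta|U|+5\cdot2^kr^{k-1}S\beta q^{k-1}.
\end{equation}
Summing \eqref{eq:split} over $i\in U$ and inserting \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3} proves the lemma. \hfill$\square$

\end{document}
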